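# The 1/4 barrier in the estimation of a measurable random Hurst function of a multifractional process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Moving Average Multifractional Process with Random Exponent (MAMPRE) $X$ is well defined whenever its Hurst function $H(\cdot)$ is progressively measurable with values in a compact subinterval of $(0,1)$. Yet the known consistency results for estimators of $H(\cdot)$ require a Hölder condition. We drop every regularity assumption. Let $H_*$ be the essential lower envelope of $H$. From a discrete realization of $X$ on $[0,1]$, we construct an estimator which almost surely converges to $H(t)$ at almost every $t$ such that $H(t)<H_*(t)+1/4$. The constant $1/4$ cannot be increased by any method, even if the whole path on $[0,1]$ is observed: a set of arbitrarily small measure can hide the higher values of $H$. Finally, for deterministic Hurst functions, we find the regularity which rules this out. Consider those whose $L^1$ modulus of continuity is $O(e^{-\Lambda(\log(1/y))})$, where $\Lambda(r)\le r$ and $\Lambda(r)/\sqrt r$ is nondecreasing. They produce pairwise singular laws if and only if $\int^{\infty}\Lambda(r)r^{-2}dr=\infty$.

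**Key Words.** Statistical estimation of functions, varying Hurst parameter, quadratic variations, equivalence of Gaussian measures, logarithmic integral.

**Mathematics Subject Classification (2020).** 60G22, 62G05, 60G30.

## 1 Introduction and background

We work on a probability space with a complete filtration $(\mathcal F_s)_{s\in\mathbb R}$ and a standard $(\mathcal F_s)$-Brownian Motion $B$. We write $y_+^b=y^b$ if $y>0$ and $y_+^b=0$ otherwise. Fractional Brownian Motion (FBM) of Hurst parameter $h\in(0,1)$ is the process
$$B_h(t):=\int_{\mathbb R}\big((t-s)_+^{h-1/2}-(-s)_+^{h-1/2}\big)\,dB(s).$$
Its roughness is the same everywhere. Multifractional Brownian Motion [9, 17] removes this limitation by letting $h$ depend on $t$, and a wavelet construction [6] allows this dependence to be random. In the MAMPRE, introduced in [4] and studied in [2, 15], the exponent depends instead on the integration variable:
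$$X(t):=\int_{\mathbb R}\big((t-s)_+^{H(s)-1/2}-(-s)_+^{H(s)-1/2}\big)\,dB(s).\tag{1.1}$$
This Itô integral exists under the sole condition that, for some deterministic constants $\underline H$ and $\overline H$,
$$H\text{ is progressively measurable and }0<\underline H\le H(s)\le\overline H<1\text{ for all }s.\tag{1.2}$$

Ayache and Bouly [3] addressed the problem of estimating a random Hurst function from one path. They obtained a uniformly and strongly consistent estimator when $H$ satisfies a Hölder condition. Mies and Wilkens [16] obtained the standard nonparametric rates, again for Hölder functions. Some irregular deterministic exponents have been estimated in other models: step functions in [8], and the pointwise exponent of Generalized Multifractional Brownian Motion in [5]. In all these works the quantity being estimated is a roughness exponent of the path.

Under (1.2) alone, this approach no longer reaches $H$. The decay of quadratic variations near $t$ is governed by the essential lower envelope
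$$H_*(t):=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{|s-t|<r}H(s),\tag{1.3}$$
and one may have $H>H_*$ almost everywhere. So it is not clear whether the path contains its own Hurst function, nor which part of it. Our goal is to answer this question. We prove three results.

- Under (1.2) alone, an explicit estimator is strongly consistent at almost every point of $\{H<H_*+1/4\}$.
- The constant $1/4$ is optimal among all estimators.
- For deterministic Hurst functions with a prescribed regular $L^1$ modulus of continuity, the laws are pairwise singular exactly when a logarithmic integral diverges. Any positive fractional Sobolev regularity is enough.

Several earlier ideas are used. Lebovits and Podolskij [14] estimate the minimum of a smooth Hurst function from the leading order of power variations. We show that the lower orders can be read too, by means of the Phragmén–Doetsch formula for inverting Laplace transforms (see [1, Section 2.3]). The number $1/4$ is known from sums of independent FBMs (Cheridito [11], van Zanten [19]). In (1.1), however, only one exponent acts at each time, so the masking noise has to be produced by the geometry of $H$. The proof of the third result adapts the idea of Kato's inequality [12] to fractional derivatives whose variable order may be nowhere continuous. The classical uniqueness theory for operators of variable order [7] assumes Dini continuity. The integral which appears is that of quasi-analyticity theory [13].

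Section 2 states the results. Sections 3 and 4 prove the first one, Section 5 the second, and Sections 6 and 7 the third.

## 2 Statement of the main results

Condition (1.2) is always assumed, and $X$ is identified with its continuous modification. Lebesgue measure is denoted by $|\cdot|$, and $x\wedge y:=\min\{x,y\}$. For $\delta>0$ and a compact interval $I$, set
$$d_\delta(t):=X(t+2\delta)-2X(t+\delta)+X(t),\qquad V(\delta,I):=|I|^{-1}\int_Id_\delta(t)^2\,dt.$$
The data are $X(k/N)$, $0\le k\le N$. We denote by $V_N(\delta,I)$ the same generalized quadratic variation, computed from the piecewise linear interpolation $X_N$ of the data.

**Definition 2.1** *Let $n:=\lfloor(\log N)^{1/3}\rfloor$ and $q:=\lfloor\log n\rfloor$, with $N$ so large that $q\ge2$. For $t\in[0,1]$, let $I_N(t):=[i/q,(i+1)/q]$, where $i:=\lfloor qt\rfloor\wedge(q-2)$. Set*
$$F_N(t,x):=\sum_{j=1}^{6n^2}\frac{(-1)^{j-1}}{j!}\,n^{2jx}\,V_N\big(n^{-j},I_N(t)\big),\tag{2.1}$$
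$$\widehat H_N(t):=1\wedge\inf\{x\in[0,1]:F_N(t,x)\ge1/3\}.$$

Recall that $H$ is approximately continuous at $t$ if, for each $\varepsilon>0$, the set $\{|H-H(t)|>\varepsilon\}$ has density zero at $t$. Almost every $t$ has this property.

**Theorem 2.2** *Under (1.2), the following statements hold on an event of probability 1.*

*(i) At every $t\in[0,1]$ where $H$ is approximately continuous,*
$$\lim_{N\to\infty}\widehat H_N(t)\wedge\big(H_*(t)+\tfrac14\big)=H(t)\wedge\big(H_*(t)+\tfrac14\big).$$
*In particular, $\widehat H_N\to H$ almost everywhere on $[0,1]\cap\{H<H_*+1/4\}$.*

*(ii) $\widehat H_N\to H$ uniformly on every compact subset of $[0,1]$ consisting of continuity points of $H$.*

*(iii) For every $t\in(0,1)$,*
$$H_*(t)=\lim_{|I|\to0}\ \lim_{m\to\infty}\frac{-\log V(1/m,I)}{2\log m},$$
*where $m$ is an integer, and $I$ has rational endpoints and contains $t$ in its interior.*

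Thus the path always determines $H\wedge(H_*+1/4)$ almost everywhere on $[0,1]$. If $\overline H-\underline H<1/4$, it determines $H$ itself, however irregular $H$ is and however it depends on the past of $B$. No rate is claimed, and the estimator is not tuned for numerical use.

The next two theorems concern *deterministic Hurst functions*, that is, Borel maps from $\mathbb R$ into a compact subset of $(0,1)$. For such an $H$, let $\mathbb P_H$ be the law of $\{X(t)\}_{t\in[0,1]}$.

A *gauge* is a positive function $\Lambda$ on some half-line $[r_0,\infty)$ such that $\Lambda(r)\le r$ and $\Lambda(r)/\sqrt r$ is nondecreasing. Let $\mathcal H_\Lambda$ be the class of deterministic Hurst functions such that
$$\int_0^{1-y}|H(s+y)-H(s)|\,ds=O\big(e^{-\Lambda(\log(1/y))}\big)\quad\text{as }y\downarrow0.$$

**Theorem 2.3** *Let $a\in(0,3/4)$ and $\varepsilon\in(0,1/4)$. Let $\Lambda$ be a gauge with $\int^\infty\Lambda(r)r^{-2}dr<\infty$, for instance $\sqrt r$. There are a Borel set $U\subset\mathbb R$ with $|U\cap[0,1]|<\varepsilon$ and a Borel function $h:U\to(a,a+\varepsilon)$ with the following properties. For a deterministic Hurst function $G\ge a$, let $G^\flat$ be equal to $h$ on $U$ and to $G$ elsewhere. Then:*

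*(i) $(G^\flat)_*\equiv a$;*

*(ii) if $G_1\wedge b=G_2\wedge b$ for some $b>a+1/4$, then $\mathbb P_{G_1^\flat}$ and $\mathbb P_{G_2^\flat}$ are equivalent;*

*(iii) if $G$ is Lipschitz, then $G^\flat\in\mathcal H_\Lambda$.*

For example, one Hurst function may equal $0.6$ and another $0.9$ on 99% of $[0,1]$, while their laws are equivalent. Equivalent laws have the same limits in probability. Taking for $G_1$ and $G_2$ two constants slightly above $a+1/4$ therefore shows that no estimator satisfies Theorem 2.2(i) with a constant larger than $1/4$.

**Theorem 2.4** *For a gauge $\Lambda$, the following statements are equivalent.*

*(a) $\int^\infty\Lambda(r)r^{-2}\,dr=\infty$.*

*(b) Whenever $H,H'\in\mathcal H_\Lambda$ differ on a subset of $[0,1]$ of positive measure, $\mathbb P_H$ and $\mathbb P_{H'}$ are mutually singular.*

The gauges $\Lambda(r)=sr$, $0<s<1$, show that (b) holds in each Sobolev space $W^{s,1}$. For $\Lambda(r)=r/(\log r)^p$ with $p>0$, it holds exactly when $p\le1$. Theorem 2.4 is an identifiability statement and does not supply an estimator.

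We end this section with the known results that we use. The first is the Burkholder–Davis–Gundy inequality [18], combined with Minkowski's inequality: for $p\ge2$ and progressively measurable $f$,
$$\Big\|\int f\,dB\Big\|_{L^p(\Omega)}\le C_p\Big(\int\|f(s)\|^2_{L^p(\Omega)}\,ds\Big)^{1/2}.\tag{2.2}$$
It gives $\|X(t)-X(t')\|_{L^p(\Omega)}\le C|t-t'|^{\underline H}$ on $[0,1]$. By Kolmogorov's criterion, $X$ is Hölder continuous there of order $\underline H/2$.

Let $\mathcal D$ be the space of real $f\in C_c^\infty(0,1)$ with $\int f=0$. A continuous path $x$ with $x(0)=0$ is determined by the numbers $\int fx$, $f\in\mathcal D$. The *covariance form* of a centred Gaussian law on such paths is $\mathcal C(f):=\operatorname{Var}\int fx$. A quadratic form is said to be *HS relative to* $\mathcal C$ if it is represented by a Hilbert–Schmidt operator on the completion of $(\mathcal D,\mathcal C)$.

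**Proposition 2.5** *(i) (Feldman–Hájek, see [10].) Two such laws are either equivalent or singular. They are equivalent if and only if their forms $\mathcal C$ and $\mathcal C'$ are comparable up to constants and $\mathcal C'-\mathcal C$ is HS relative to $\mathcal C$.*

*(ii) (van Zanten [19].) If $B_h$ and $B_{h'}$ are independent FBMs and $h'>h+1/4$, then $B_h+B_{h'}$ and $B_h$ have equivalent laws on $[0,1]$.*

## 3 Asymptotic behavior of generalized quadratic variations of $X$

By (1.1),
$$d_\delta(t)=\int\delta^{H(s)-1/2}\,\Phi\Big(\frac{s-t}{\delta},H(s)\Big)\,dB(s),\tag{3.1}$$
where $\Phi(u,h):=(2-u)_+^{h-1/2}-2(1-u)_+^{h-1/2}+(-u)_+^{h-1/2}$.

Let $\Psi(u):=\sup_{h\in[\underline H,\overline H]}|\Phi(u,h)|$. This function vanishes for $u\ge2$, is locally square integrable, and is $O(|u|^{\overline H-5/2})$ at $-\infty$. Hence $\Psi$, $\Psi^2$ and $|u|\Psi^2$ are integrable. The function $\nu(h):=\int\Phi(u,h)^2du$ is bounded on $[\underline H,\overline H]$, and
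$$\nu(h)\ge\int_1^2(2-u)^{2h-1}du>1/2.\tag{3.2}$$

The goal of this section is the next lemma. It says that $V$ is, to high precision, the Laplace transform of a weighted occupation measure of $H$.

**Lemma 3.1** *The following holds almost surely. Let $J$ be a bounded open interval, let $J'\subset J$ be a compact interval, and let $0<a<\operatorname{ess\,inf}_JH$. Then, for all large integers $m$ and all intervals $I\subset J'\cap[0,1]$ whose endpoints are fractions with denominators at most $m$,*
$$\Big|\int_Id_{1/m}(t)^2\,dt-\int_I\nu(H(s))\,m^{-2H(s)}\,ds\Big|\le m^{-2a-1/2}.\tag{3.3}$$

The condition on $a$ involves the future of $H$. To stay within Itô calculus we first treat a truncated integrand.

**Lemma 3.2** *Let $a\in(0,1)$, $p\ge2$ and $\delta\in(0,1]$. Let $k_t(s)$ be the integrand of (3.1) multiplied by $\mathbf 1_{\{H(s)\ge a\}}$, and let $d^a_\delta(t):=\int k_t\,dB$. Then $\|d^a_\delta(t)\|_{L^p(\Omega)}\le C\delta^a$ and, for every interval $I\subset[0,1]$,*
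$$\Big\|\int_Id_\delta^a(t)^2\,dt-\int_I\mathbf 1_{\{H\ge a\}}\,\nu(H)\,\delta^{2H}\,ds\Big\|_{L^p(\Omega)}\le C\delta^{2a+1/2},$$
*where $C$ does not depend on $\delta$, $t$ and $I$.*

**Proof of Lemma 3.2** We have $|k_t(s)|\le\delta^{a-1/2}\Psi((s-t)/\delta)$. By (2.2), $Y_t(s):=\int_{-\infty}^sk_t\,dB$ has $L^p$ norm at most $C\delta^a$. Itô's formula and the stochastic Fubini theorem give
$$\int_Id^a_\delta(t)^2\,dt=\int_I\int k_t(s)^2\,ds\,dt+2\int\Big(\int_IY_t(s)k_t(s)\,dt\Big)dB(s).$$
By (2.2) and Young's convolution inequality, the $L^p$ norm of the last term is at most
$$C\delta^{2a-1/2}\,\|\mathbf 1_I*\Psi(\cdot/\delta)\|_{L^2(\mathbb R)}\le C\delta^{2a+1/2}.$$
The first term on the right equals
$$\int\mathbf 1_{\{H(s)\ge a\}}\,\delta^{2H(s)}\int\mathbf 1_I(s-\delta u)\,\Phi(u,H(s))^2\,du\,ds.$$
Replacing $\mathbf 1_I(s-\delta u)$ by $\mathbf 1_I(s)$ changes it by at most $2\delta^{2a+1}\int|u|\Psi(u)^2du$. ■

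**Proof of Lemma 3.1** It suffices to fix intervals $J,J'$ with rational endpoints and rationals $0<a<a'<1$, and to work on the event $\Omega':=\{\operatorname{ess\,inf}_JH\ge a'\}$. Let $t\in J'$ and let $\delta=1/m$ be small. By the local property of the Itô integral, $d_\delta(t)=d_\delta^{a'}(t)+e_\delta(t)$ almost surely on $\Omega'$, where
$$e_\delta(t):=\int_{-\infty}^{\inf J}\mathbf 1_{\{H(s)<a'\}}\,\delta^{H(s)-1/2}\,\Phi\Big(\frac{s-t}\delta,H(s)\Big)\,dB(s).$$
Here $t-s$ is bounded away from zero. By Taylor's formula the integrand is $O(\delta^2(1+|s|)^{\overline H-5/2})$, so $\|e_\delta(t)\|_{L^p(\Omega)}\le C_p\delta^2$ for every $p$.

By Lemma 3.2, the left side of (3.3), multiplied by $\mathbf 1_{\Omega'}$, has $L^p$ norm at most $C(\delta^{2a'+1/2}+\delta^{2+a'})\le C\delta^{2a'+1/2}$. There are at most $(m+1)^4$ intervals $I$. Hence the probability that $\Omega'$ occurs and (3.3) fails for one of them is $O(m^{4-2p(a'-a)})$. Take $p$ large and apply the Borel–Cantelli Lemma. ■

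## 4 Final steps of the proof of Theorem 2.2

We work on the event where Lemma 3.1 holds and $X$ is Hölder continuous of order $\underline H/2$. Fix $t\in[0,1]$ and $\varepsilon\in(0,\underline H)$, and put $\tau:=H_*(t)+1/4$. Let $t_N\to t$ in $[0,1]$, and write $I_N:=I_N(t_N)$. We claim that, uniformly in $x\in[0,1]$ with $x\le\tau-\varepsilon$,
$$F_N(t_N,x)=\frac1{|I_N|}\int_{I_N}\nu(H(s))\Big(1-\exp\big(-n^{2(x-H(s))}\big)\Big)ds+o(1).\tag{4.1}$$

There are three errors to control. First, $\sup_{[0,1]}|X-X_N|=O(N^{-\underline H/2})$. Replacing $V_N$ by $V$ in (2.1) thus costs $O(N^{-\underline H/2}e^{n^2})$, which tends to zero because $n^2\le(\log N)^{2/3}$.

Second, apply Lemma 3.1 with $a=H_*(t)-\varepsilon/2$, small neighborhoods $J'\subset J$ of $t$, and $m=n^j$. For large $N$, replacing each $V(n^{-j},I_N)$ by the average of $\nu(H)n^{-2jH}$ over $I_N$ costs at most
$$q\sum_{j\ge1}\frac{n^{2j(x-a-1/4)}}{j!}\le q\big(\exp(n^{-\varepsilon})-1\big)\longrightarrow0.$$

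Third, put $z=n^{2(x-H(s))}\in[0,n^2]$. The sum $\sum_{1\le j\le6n^2}(-1)^{j-1}z^j/j!$ differs from $1-e^{-z}$ by at most $z^{6n^2+1}/(6n^2+1)!\le2^{-6n^2}$. This proves (4.1).

To prove (i), take $t_N=t$. Since $I_N\subset[t-2/q,t+2/q]$, the proportion of $I_N$ on which $|H-H(t)|>\varepsilon/2$ tends to zero. Therefore the average in (4.1) tends to zero uniformly in $x\le H(t)-\varepsilon$. This gives
$$\liminf_N\widehat H_N(t)\ge(H(t)\wedge\tau)-\varepsilon.$$
If $H(t)<\tau$ and $\varepsilon$ is small, (4.1) also applies to $x=H(t)+\varepsilon$. By (3.2), $\liminf_N F_N(t,x)\ge1/2$, so $\limsup_N\widehat H_N(t)\le H(t)+\varepsilon$. Letting $\varepsilon\to0$ proves (i).

If $H$ is continuous at $t$, then $H_*(t)=H(t)$, and the same argument gives $\widehat H_N(t_N)\to H(t)$ for every sequence $t_N\to t$. By compactness this proves (ii).

For (iii), choose $a>0$ with $H_*(t)-1/4<a<H_*(t)$. If $I$ is small enough, (3.3) applies to it. Moreover $h_I:=\operatorname{ess\,inf}_IH\le H_*(t)<a+1/4$. The second integral in (3.3) is $m^{-2h_I+o(1)}$, so it dominates the error. The inner limit in (iii) is thus $h_I$, which tends to $H_*(t)$ as $|I|\to0$. ■

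## 5 A masking set and the proof of Theorem 2.3

From now on, Hurst functions are deterministic and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$. Let $f\in L^1\cap L^2$ satisfy $\widehat f(\xi)=O(|\xi|)$ at the origin. For $h\in(0,1)$, let $J_hf$ be the continuous function with Fourier transform $(-i\xi)^{-h-1/2}\widehat f(\xi)$, and set $\|f\|_{(h)}:=\|J_hf\|_2$.

For $f\in\mathcal D$ one has $\Gamma(h+1/2)J_hf(s)=\int(t-s)_+^{h-1/2}f(t)\,dt$. The covariance form of $\mathbb P_H$ is therefore
$$\mathcal C_H(f)=\int\Gamma\big(H(s)+\tfrac12\big)^2\,|J_{H(s)}f(s)|^2\,ds.\tag{5.1}$$
The Gamma factor lies between two positive absolute constants. In particular, the form of $B_h$ is a multiple of $\|f\|^2_{(h)}$.

**Lemma 5.1** *If $0<b'<b\le\bar b<b''<1$, then*
$$\int\sup_{h\in[b,\bar b]}|J_hf(s)|^2\,ds\le C\big(\|f\|_{(b')}^2+\|f\|_{(b'')}^2\big).$$

**Proof of Lemma 5.1** We may assume $b<\bar b$. The supremum is at most $C\int_b^{\bar b}(|J_hf(s)|^2+|\partial_hJ_hf(s)|^2)\,dh$. Integrate in $s$, apply Plancherel's theorem, and use $(1+\log^2|\xi|)|\xi|^{-2h}\le C(|\xi|^{-2b'}+|\xi|^{-2b''})$. ■

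The next lemma is an elementary inequality of Logvinenko–Sereda type.

**Lemma 5.2** *Suppose that a Borel set $E$ has measure at least $\rho\ell$ in each cell $[i\ell,(i+1)\ell]$, $i\in\mathbb Z$. Then, for $0<\gamma<h<1$ and $f\in\mathcal D$,*
$$\rho\,\|f\|_{(h)}^2\le2\int_E|J_hf|^2+16\,\ell^{2\gamma}\|f\|^2_{(h-\gamma)}.$$

**Proof of Lemma 5.2** Let $w=J_hf$. Integrate $w(x)^2\le2w(x')^2+2(w(x)-w(x'))^2$ over $x$ in a cell and over $x'\in E$ in the same cell. Summing over the cells gives
$$\rho\|w\|_2^2\le2\int_Ew^2+\frac2\ell\int_{-\ell}^{\ell}\|w(\cdot+y)-w\|_2^2\,dy.$$
Conclude by Plancherel's theorem and $|e^{iy\xi}-1|\le2|y\xi|^\gamma$. ■

We shall apply this lemma to infinitely many sets, in such a way that each one absorbs the error left by the preceding one.

**Proof of Theorem 2.3** Put $\ell_k:=2^{-2^k}$ and $\rho_k:=e^{-\Lambda(2^{k+1})}$, and define $\gamma_k>0$ by
$$16\,\ell_k^{2\gamma_k}=\rho_{k+1}.\tag{5.2}$$
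Then $\gamma_k=O(2^{-k}\Lambda(2^{k+2}))$. The convergence of the integral gives $\sum\gamma_k<\infty$ and $\Lambda(r)=o(r)$. Also $\Lambda(2r)\ge\sqrt2\,\Lambda(r)$. We can therefore restrict $k$ to $k\ge k_0$, with $k_0$ so large that
$$\ell_k\le\rho_k,\qquad\rho_{k+1}\le\rho_k/2,\qquad\sum_k\rho_k<\varepsilon/8,\qquad\sum_k\gamma_k<\varepsilon.$$
Define
$$A_k:=\bigcup_{i\in\mathbb Z}\big(i\ell_k,(i+2\rho_k)\ell_k\big),\qquad U_k:=A_k\setminus\bigcup_{j>k}A_j,\qquad h_k:=a+\sum_{j\ge k}\gamma_j.$$
Let $U$ be the union of the disjoint sets $U_k$, and let $h=h_k$ on $U_k$. Clearly $|U\cap[0,1]|<\varepsilon$.

For $j>k$, each component of $A_k$ is longer than $\ell_j$, so $A_j$ occupies a proportion at most $4\rho_j$ of it. Hence $U_k$ has measure at least $\rho_k\ell_k$ in each cell of length $\ell_k$. Since $h_k\downarrow a$, this proves (i).

We turn to (ii). Lemma 5.2 and (5.2) give
$$\rho_k\|f\|^2_{(h_k)}\le2\int_{U_k}|J_{h_k}f|^2+\rho_{k+1}\|f\|^2_{(h_{k+1})}.$$
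For fixed $f\in\mathcal D$ the last term tends to zero as $k\to\infty$. Summing these inequalities yields, for every $k$,
$$\rho_k\|f\|^2_{(h_k)}\le2\int_U|J_{h(s)}f(s)|^2\,ds.\tag{5.3}$$

Let $F:=\{G_1^\flat\ne G_2^\flat\}$, which we may assume non-empty. It is disjoint from $U$, and on it both functions take values in some $[b,\bar b]\subset(0,1)$. Split (5.1) as $\mathcal C_{G_i^\flat}=\mathcal C_0+\mathcal C_i$, where $\mathcal C_0$ is the common integral over $\mathbb R\setminus F$. Choose $k$, $b'$ and $b''$ with $h_k+1/4<b'<b\le\bar b<b''<1$. By (5.3) and Lemma 5.1,
$$\|f\|^2_{(h_k)}\le C\,\mathcal C_0(f),\qquad0\le\mathcal C_i(f)\le C\big(\|f\|_{(b')}^2+\|f\|_{(b'')}^2\big).$$
By Proposition 2.5, the form $\|\cdot\|^2_{(b')}+\|\cdot\|^2_{(b'')}$ is HS relative to $\|\cdot\|^2_{(h_k)}$. It is then HS relative to the stronger form $\mathcal C_0$. By the min-max principle, so are $\mathcal C_1$ and $\mathcal C_2$. Thus both covariance forms are comparable to $\mathcal C_0$, and their difference is HS. Proposition 2.5(i) gives (ii).

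For (iii), note that $|G^\flat(s+y)-G^\flat(s)|\le Cy$ when $s$ and $s+y$ belong to exactly the same sets $A_k$. Let $\ell_{m+2}<y\le\ell_{m+1}$, with $m$ large. The remaining $s\in[0,1]$ have measure at most
$$\sum_{k\le m}\frac{2y}{\ell_k}+\sum_{k>m}4\rho_k\le4\sqrt y+8e^{-\Lambda(2^{m+2})}\le12\,e^{-\Lambda(\log(1/y))}.$$
This proves (iii). ■

## 6 Negligible parts of fractional derivatives of variable order

Fix $\sigma\in(0,1/4)$ and a gauge $\Lambda$ whose integral diverges. Fix also a Borel function $\alpha:\mathbb R\to[\sigma,1-2\sigma]$, equal to $\sigma$ outside $[0,1]$, such that
$$\|\alpha(\cdot+y)-\alpha\|_1=O\big(e^{-\Lambda(\log(1/y))}\big)\quad\text{as }y\downarrow0.\tag{6.1}$$
Later $1-\alpha$ will be a Hurst function, so $E_c:=\{\alpha>c\}$ is a set where the process is rough. In this section, constants and the meaning of "large" depend only on $\sigma$, $\Lambda$ and $\alpha$. The exponents $a$ and $c$ lie in $[\sigma,1-\sigma]$, and scales $\delta$ lie in $(0,1/2]$.

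Let $C_b^\infty$ be the space of smooth functions that are bounded together with each of their derivatives. For $g\in C_b^\infty$, the Marchaud derivative
$$D^ag(x):=\frac a{\Gamma(1-a)}\int_0^\infty\frac{g(x)-g(x+y)}{y^{1+a}}\,dy$$
has Fourier multiplier $(-i\xi)^a$. Its adjoint $D^a_+$ is defined with $x-y$ in place of $x+y$. We write $D^\alpha g$ for the function $x\mapsto(D^{\alpha(x)}g)(x)$.

Fix a probability density $\varphi\in C_c^\infty(0,1)$. Let $\varphi_\delta:=\delta^{-1}\varphi(\cdot/\delta)$ and $M_\delta\theta(x):=\int\varphi_\delta(y)\theta(x+y)\,dy$. With $k_{a,\delta}:=D_+^a\varphi_\delta$, one has for bounded Borel $\theta$
$$D^aM_\delta\theta(x)=\int_0^\infty k_{a,\delta}(y)\theta(x+y)\,dy,\qquad\int k_{a,\delta}=0,\qquad|k_{a,\delta}(y)|\le\frac C{(\delta+y)^{1+a}}.\tag{6.2}$$

We use the sequences
$$r_j:=(80/\sigma)^{2j},\qquad\Lambda_j:=\Lambda(r_j),\qquad\delta_j:=e^{-4r_j/\sigma},\qquad\eta_j:=\frac{\sigma^2\Lambda_j}{400\,r_j}.$$
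The assumptions on $\Lambda$ imply
$$\delta_j^{\sigma/4}\le e^{-\Lambda_j},\quad\delta_j^{-\eta_j}=e^{\sigma\Lambda_j/100},\quad\Lambda_{j-1}\le\frac{\sigma\Lambda_j}{80},\quad\frac1{C\sqrt{r_j}}\le\eta_j\le\sigma,\quad\sum_j\eta_j=\infty.\tag{6.3}$$
Moreover, every fixed power of $r_j$ is $e^{o(\Lambda_j)}$.

The goal of this section is the following lemma. It says that the part of a solution of (6.4) carried by $E_c$ is almost invisible from outside $E_c$.

**Lemma 6.1** *For every large $k$ and every $b\in[\sigma,1-2\sigma]$, there is $c_k\in[b,b+\eta_k]$ with the following property. Let $A\subset[0,1]\setminus E_{c_k}$ and $\beta:A\to[\sigma,c_k]$ be Borel. Let $u\in L^2[0,1]$ and $v\in L^2(A)$ be real, have norms at most 1, and satisfy*
$$\Big|\int uD^\alpha g+\int_AvD^\beta g\Big|\le\|g\|_\infty\quad\text{for all }g\in C_b^\infty.\tag{6.4}$$
*For $c\ge c_k$, put $\Sigma_c(g):=\int_{\mathbb R\setminus E_c}uD^\alpha g+\int_AvD^\beta g$. Then, for every Borel $\theta$ with $|\theta|\le1$ which vanishes on $E_{c_k}$,*
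$$\big|\Sigma_{c_k}\big(\delta_k^{c_k}M_{\delta_k}\theta\big)\big|\le Ce^{-\Lambda_k/10}.$$

The proof is an induction over a finite sequence of levels, which we now choose. For $y>0$ let
$$K_j(y):=(\delta_{j+1}+y)^{-1}\,(1\wedge(\delta_j/y))^\sigma.$$
Then $\int K_j\le Cr_j$, and
$$\delta_j^a(\delta_j+y)^{-1-a}\le K_j(y),\qquad\varphi_{\delta_j}*\varphi_{\delta_j}\le CK_j.\tag{6.5}$$
Put $\chi_c(x,y):=|\mathbf 1_{E_c}(x+y)-\mathbf 1_{E_c}(x)|$. Splitting at $y=e^{-r_j}$ and using (6.1), we obtain
$$\iiint K_j(y)\chi_c(x,y)\,dx\,dy\,dc=\int K_j(y)\,\|\alpha(\cdot+y)-\alpha\|_1\,dy\le Cr_je^{-\Lambda_j}.$$
By Markov's inequality we can pick $c_k\in[b,b+\eta_k]$, and then successively $c_i\in[c_{i-1}+\eta_i/2,\,c_{i-1}+\eta_i]$, such that $\iint K_j\chi_{c_i}\le Cr_j^2e^{-\Lambda_j}$ for $j=i$ and $j=i+1$.

We stop at the first $m\ge k$ with $c_m\ge1-2\sigma$. It exists because $\sum\eta_j=\infty$, and this is the only use of the divergence of the integral. Then $c_m\le1-\sigma$ and $E_{c_m}=\emptyset$. For $k\le j\le m$ set
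$$\Xi_j(x,y):=|\alpha(x+y)-\alpha(x)|+\chi_{c_j}(x,y)+\chi_{c_{j-1}}(x,y),\qquad Z_j(x):=\int_0^\infty K_j(y)\,\Xi_j(x,y)\,dy,$$
omitting $\chi_{c_{j-1}}$ when $j=k$. We have $\|Z_j\|_\infty\le Cr_j$ and $\|Z_j\|_1\le Cr_j^2e^{-\Lambda_j}$. Hence
$$\|Z_j\|_2\le e^{-\Lambda_j/3}.\tag{6.6}$$

Next, let $[g]_c$ be the Hölder seminorm of order $c$, and let
$$\|g\|_{c,\delta}:=\|g\|_\infty+[g]_c+\delta^{2-c}\|g''\|_\infty.$$
This norm is nondecreasing in $\delta$. Taylor's formula gives $\|g'\|_\infty\le\delta^{c-1}\|g\|_{c,\delta}$. It follows that
$$\|g\|_{c,\delta}\le C\delta^{c'-c}\|g\|_{c',\delta}\quad\text{for }c'\le c.\tag{6.7}$$
Splitting the Marchaud integral at $\delta$ and at $1$ gives, for $a\le c$,
$$|D^ag|+|\partial_aD^ag|\le C\log^2(1/\delta)\,\|g\|_{c,\delta},\qquad|(D^ag)'|\le C\delta^{-1}\|g\|_{c,\delta}.\tag{6.8}$$

From now on $u$ and $v$ are as in Lemma 6.1.

**Definition 6.2** *Property $\mathcal P(c,\delta,\varepsilon)$ holds if there is an integrable function $\tilde u$, vanishing outside $E_c$, which satisfies the following two conditions.*

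*(A) With $w:=\operatorname{sgn}\tilde u$ (where $\operatorname{sgn}0=0$) and $Q(x,y):=|\tilde u(x)|-\tilde u(x)w(x+y)\ge0$,*
$$\Pi(\delta):=\int\!\!\int_0^\infty\frac{Q(x,y)}{(\delta+y)^{1+\alpha(x)}}\,dy\,dx\le\varepsilon\,\delta^{-c}.$$

*(B) $\big|\int_{E_c}(u-\tilde u)D^\alpha g\big|\le\varepsilon\|g\|_{c,\delta}$ for all $g\in C^\infty_b$.*

We need three lemmas on this property. The first one exploits it, the second lowers the level, and the third enlarges the scale.

**Lemma 6.3** *If $\mathcal P(c,\delta,\varepsilon)$ holds, $|\theta|\le1$ and $\theta=0$ on $E_c$, then $|\Sigma_c(\delta^cM_\delta\theta)|\le C(\varepsilon+\delta^\sigma)$.*

**Proof of Lemma 6.3** The function $g=\delta^cM_\delta\theta$ satisfies $\|g\|_{c,\delta}\le C$ and $\|g\|_\infty\le\delta^\sigma$. When $\theta(x+y)\ne0$, one has $Q(x,y)=|\tilde u(x)|$. Hence (6.2) and (A) give $|\int\tilde uD^\alpha g|\le C\varepsilon$. Conclude by (B) and (6.4). ■

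**Lemma 6.4** *For $k<j\le m$, the property $\mathcal P(c_j,\delta_j,e^{-\Lambda_j/10})$ implies $\mathcal P(c_{j-1},\delta_je^{\Lambda_j/40},e^{-\Lambda_{j-1}})$.*

**Proof of Lemma 6.4** We drop the index $j$ and write $c'=c_{j-1}$, $\delta'=\delta e^{\Lambda/40}$ and $S=E_{c'}\setminus E_c$. Set
$$\bar u:=\varphi_\delta*\varphi_\delta*(u\mathbf 1_S),\qquad z:=\bar u\,\mathbf 1_S.$$
We first show that $z$ varies slowly, and then that $\tilde u+z$ satisfies (A) and (B).

*Step 1: regularity of $z$.* Let $\theta$ be any Borel function with $|\theta|\le1$, and put $T(x,a):=\delta D^{1-a}M_\delta\theta(x)$. Then
$$|T|\le C\delta^a,\qquad|\partial_aT|\le Cr\delta^a,\qquad D^aM_\delta T(\cdot,a)=-\delta(M_\delta^2\theta)'.$$
Consider $g:=M_\delta[\mathbf 1_S\,T(\cdot,\alpha(\cdot))]$. The function in brackets vanishes on $E_c$ and is bounded by $C\delta^{c'}$. Lemma 6.3 therefore gives
$$|\Sigma_c(g)|\le C\delta^{-\eta}e^{-\Lambda/10}.$$
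For $x\in S$,
$$D^\alpha g(x)+\delta(M_\delta^2\theta)'(x)=\int k_{\alpha(x),\delta}(y)\Big[\mathbf 1_S(x+y)\,T\big(x+y,\alpha(x+y)\big)-T\big(x+y,\alpha(x)\big)\Big]dy.$$
This last bracket is bounded by $Cr\delta^{c'}\Xi(x,y)$. By (6.2) and (6.5), the integral is bounded by $Cr\delta^{-\eta}Z(x)$. For $x\notin E_{c'}$ and $a\le c'$, the same two formulas give $|D^ag(x)|\le CZ(x)$. This covers all the other terms of $\Sigma_c(g)$.

By (6.6) and (6.3), we get $|\delta\int_Su\,(M_\delta^2\theta)'|\le e^{-\Lambda/20}$. Since $\theta$ is arbitrary, $\delta\|\bar u'\|_1\le e^{-\Lambda/20}$. Moreover $\|z\|_1\le1$ and $\|\bar u-z\|_1\le C\int_S|u|Z\le Ce^{-\Lambda/3}$. Consequently, for $y>0$,
$$\|z(\cdot+y)-z\|_1\le C\min\big\{1,\ e^{-\Lambda/40}(1+y/\delta')\big\}.\tag{6.9}$$

*Step 2: condition (A).* Let $Q'$ and $\Pi'$ be associated with $\tilde u+z$. For $x\in E_c$ we have $Q'\le2Q$. Indeed, they coincide when $x+y\in E_c$, and otherwise $Q=|\tilde u(x)|$. For $x\in S$ we have $Q'(x,y)\le2|z(x+y)-z(x)|$, because $Q'$ vanishes when $z(x)z(x+y)>0$.

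As $\Pi$ is nonincreasing, (6.9) yields
$$\delta'^{\,c}\,\Pi'(\delta')\le2\,\frac{\delta'}{\delta}\,e^{-\Lambda/10}+C\int_1^\infty\min\{1,e^{-\Lambda/40}s\}\,\frac{ds}{s^{1+\sigma}}\le Ce^{-\sigma\Lambda/40}.$$
Replacing the exponent $c$ by $c'$ costs at most $\delta^{-\eta}=e^{\sigma\Lambda/100}$. Thus $\delta'^{\,c'}\Pi'(\delta')\le e^{-\sigma\Lambda/80}\le e^{-\Lambda_{j-1}}$.

*Step 3: condition (B).* Let $\|g\|_{c',\delta'}\le1$. By (6.7), $\|g\|_{c,\delta}\le\|g\|_{c,\delta'}\le C\delta^{-\eta}$. The contribution of $E_c$ is thus at most $C\delta^{-\eta}e^{-\Lambda/10}$. The contribution of $S$ is
$$\int_S(u-z)D^\alpha g=\int_Su(x)\int(\varphi_\delta*\varphi_\delta)(y)\Big[D^\alpha g(x)-\mathbf 1_S(x+y)D^\alpha g(x+y)\Big]dy\,dx.$$
By (6.8) at scale $\delta'$, the bracket is bounded by $C\delta^{-\eta}(y/\delta'+r^2\,\Xi(x,y))$, and here $y\le2\delta$. By (6.5) and (6.6), the total is at most $C\delta^{-\eta}e^{-\Lambda/40}\le e^{-\Lambda_{j-1}}$. ■

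**Lemma 6.5** *For $k\le j<m$ and $\delta_{j+1}\le\delta\le\delta_j/2$, the property $\mathcal P(c_j,\delta,e^{-\Lambda_j})$ implies $\mathcal P(c_j,\delta_j,e^{-\Lambda_j/10})$.*

**Proof of Lemma 6.5** Write $c=c_j$ and $\Delta=\delta_j$, and keep the same $\tilde u$. Condition (B) persists, since the norm increases with the scale. To obtain (A), we test (6.4) against a smoothed version of the sign $w$. Let
$$\psi(y):=y_+^{c-1}e^{-y/\Delta},\qquad g(x):=\int(\varphi_\delta*\psi)(y)\,w(x+y)\,dy.$$
Since $\psi$ decreases on $(0,\infty)$, we have $\|\psi(\cdot+y)-\psi\|_1\le C|y|^c$. Hence $\|g\|_{c,\delta}\le C$. Also $\|g\|_\infty\le C\Delta^c$.

We have $D^ag(x)=\int_0^\infty\kappa_a(y)w(x+y)\,dy$, where $\kappa_a:=k_{a,\delta}*\psi$ has integral zero. For $y\le2\delta$, (6.2) gives $|\kappa_a(y)|\le C\delta^{c-1-a}$. For $y>2\delta$, $\kappa_a(y)$ is an average of $D_+^a\psi$ over $(y-\delta,y)$, and
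$$D_+^a\psi(y)=\frac{\Gamma(c)}{\Gamma(c-a)}\,y^{c-a-1}e^{-y/\Delta}-\frac a{\Gamma(1-a)}\int_0^ys^{c-1}\,\frac{e^{-s/\Delta}-e^{-y/\Delta}}{(y-s)^{1+a}}\,ds,\tag{6.10}$$
with $1/\Gamma(0)=0$.

Suppose first that $a\le c$. Splitting the integral in (6.10) at $y/2$ shows that $|D^a_+\psi(y)|\le Cy^{-1-a}(y\wedge\Delta)^c$. Hence $|\kappa_a|\le CK_j$. As $w$ vanishes outside $E_c$, we get $|D^ag(x)|\le CZ_j(x)$ for $x\notin E_c$. So $|\Sigma_c(g)|\le Ce^{-\Lambda_j/3}$ by (6.6). Together with (6.4) and (B), this gives
$$\Big|\int\tilde uD^\alpha g\Big|\le Ce^{-\Lambda_j/3}.\tag{6.11}$$

Suppose now that $a>c$. Then $\Gamma(c-a)<0$, so both terms of (6.10) are negative. Keeping only $s<(y\wedge\Delta)/2$ in the integral, we find
$$-D_+^a\psi(y)\ge C^{-1}(y\wedge\Delta)^c\,(1\wedge(y/\Delta))\,y^{-1-a}\ge C^{-1}\Delta^c(\Delta+y)^{-1-a}.$$
Combining this with the bound on $\kappa_a$ for $y\le2\delta$, we obtain, for all $y>0$,
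$$\Delta^c(\Delta+y)^{-1-a}\le-C\kappa_a(y)+C'\delta^c(\delta+y)^{-1-a}.$$
Take $a=\alpha(x)$ with $x\in E_c$, multiply by $Q(x,y)\ge0$ and integrate. Since $\int\kappa_a=0$, we have $-\iint Q\,\kappa_{\alpha(x)}=\int\tilde uD^\alpha g$. Thus (6.11) gives
$$\Delta^c\,\Pi(\Delta)\le Ce^{-\Lambda_j/3}+C'\delta^c\,\Pi(\delta)\le e^{-\Lambda_j/10}.\qquad■$$

**Proof of Lemma 6.1** Since $E_{c_m}$ is empty, $\mathcal P(c_m,\delta_m,e^{-\Lambda_m/10})$ holds with $\tilde u=0$. For large $j$ one has $\delta_je^{\Lambda_j/40}\le\delta_{j-1}/2$. We may therefore apply Lemmas 6.4 and 6.5 alternately until we reach $\mathcal P(c_k,\delta_k,e^{-\Lambda_k/10})$. Lemma 6.3 concludes the proof. ■

## 7 Final steps of the proof of Theorem 2.4

If the integral converges, Theorem 2.3 with $a=1/4$, $G_1\equiv0.6$ and $G_2\equiv0.9$ shows that (b) fails.

Assume now that it diverges. Suppose that $H,H'\in\mathcal H_\Lambda$ differ on a subset of $[0,1]$ of positive measure and that their laws are not singular. Exchanging $H$ and $H'$ if necessary, choose $\sigma\in(0,1/4)$ so small that both take values in $[2\sigma,1-\sigma]$ and that
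$$A_0:=\{s\in[\sigma,1-\sigma]:H'(s)\ge H(s)+\sigma\}$$
has positive measure. Let $\beta:=1-H$. Let $\alpha:=1-H'$ on $[0,1]$ and $\alpha:=\sigma$ elsewhere. Then (6.1) holds, because $\Lambda(r)\le r$.

*Step 1: derivation of (6.4).* Write $J_Hf(s):=J_{H(s)}f(s)$. By Proposition 2.5(i) and (5.1), $\|J_Hf\|_2\le C\|J_{H'}f\|_2$ on $\mathcal D$. Let $v\in L^2(A_0)$ be real with $\|v\|_2\le1$. The Riesz representation theorem provides $u^*\in L^2(\mathbb R)$, with $\|u^*\|_2\le C$, such that
$$\int u^*J_{H'}f+\int vJ_Hf=0\quad\text{for all }f\in\mathcal D.\tag{7.1}$$

Fix nonnegative $\zeta,\zeta_1\in C_c^\infty(0,1)$, with $\zeta=1$ on $[\sigma,1-\sigma]$ and $\zeta_1=1$ near the support of $\zeta$. For real $g\in C_b^\infty$, set $f:=-D^{1/2}(\zeta g)'$. This function is smooth, has integral zero, and satisfies $J_hf=D^{1-h}(\zeta g)$. Outside the support of $\zeta$, $f(x)$ is a constant multiple of $\int(\zeta g)(s)(s-x)_+^{-5/2}ds$. Therefore
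$$f_1:=(1-\zeta_1)f-\zeta_1\,\frac{\int(1-\zeta_1)f}{\int\zeta_1}$$
has integral zero and satisfies $|f_1(x)|\le C\|g\|_\infty(1+|x|)^{-5/2}$.

It follows that $\|f_1\|_2\le C\|g\|_\infty$ and $|\widehat f_1(\xi)|\le C\|g\|_\infty|\xi|$. By Lemma 5.1, $\|J_Hf_1\|_2+\|J_{H'}f_1\|_2\le C\|g\|_\infty$. Applying (7.1) to $f-f_1\in\mathcal D$ gives
$$\Big|\int u^*D^{1-H'}(\zeta g)+\int vD^\beta(\zeta g)\Big|\le C\|g\|_\infty.$$
The Marchaud formula shows that $|D^a(\zeta g)-\zeta D^ag|(x)\le C\|g\|_\infty(1+|x|)^{-1}$, uniformly in $a\in[\sigma,1-\sigma]$. Hence $u:=\zeta u^*$ and $v$ satisfy (6.4) and the norm conditions of Lemma 6.1, once both are divided by a constant independent of $v$.

*Step 2: an oscillating test function.* Let $k$ be large. By the pigeonhole principle, there is $b\in[\sigma,1-2\sigma]$ such that
$$A:=A_0\cap\{b-\eta_k<\beta\le b\}\quad\text{satisfies}\quad|A|\ge\eta_k|A_0|/2.$$
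Let $c=c_k$ be given by Lemma 6.1, and let $\delta=\delta_k$. On $A$ we have $\alpha\le c-\sigma$ and $c-2\eta_k\le\beta\le c$. Put
$$\theta(x):=\mathbf 1_{\{\alpha(x)\le c-\sigma/2\}}\,e^{ix/\delta},\qquad g:=\delta^cM_\delta\theta.$$
Take any real $v\in L^2(A)$ with $\|v\|_2\le1$, and the corresponding $u$ from Step 1. Lemma 6.1, applied to the real and imaginary parts of $\theta$, gives $|\Sigma_c(g)|\le Ce^{-\Lambda_k/10}$.

The contribution of $u$ to $\Sigma_c(g)$ is negligible. Indeed, if $\alpha(x)\le c-\sigma/4$, then $|D^\alpha g(x)|\le C\delta^{\sigma/4}\le Ce^{-\Lambda_k}$. If $c-\sigma/4<\alpha(x)\le c$, then $\theta(x+y)\ne0$ forces $|\alpha(x+y)-\alpha(x)|\ge\sigma/4$, so $|D^\alpha g(x)|\le CZ_k(x)$. By (6.6), we conclude that $|\int_AvD^\beta g|\le Ce^{-\Lambda_k/10}$. As $g$ does not depend on $v$,
$$\|D^\beta g\|_{L^2(A)}\le Ce^{-\Lambda_k/10}.\tag{7.2}$$

On the other hand, let $g_0:=\delta^cM_\delta e^{i\cdot/\delta}$. For $x\in A$, the indicator in $\theta(x+y)$ vanishes only if $|\alpha(x+y)-\alpha(x)|\ge\sigma/2$. Hence $|D^\beta(g-g_0)|\le CZ_k$ on $A$. Moreover, on $A$,
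$$|D^\beta g_0|=\delta^{c-\beta}\Big|\int\varphi(y)e^{iy}dy\Big|\ge\delta^{2\eta_k}\cos1=e^{-\sigma\Lambda_k/50}\cos1.$$
With (6.6) and (7.2), this yields
$$\eta_k^{1/2}\,e^{-\sigma\Lambda_k/50}\le Ce^{-\Lambda_k/10}.$$
Since $\eta_k=e^{-o(\Lambda_k)}$ and $\Lambda_k\to\infty$, this is impossible for large $k$. The two laws are therefore singular. ■
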